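# Derandomized Learning of Boolean Functions with Efficient Multiparty Protocols

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sitharam and Straney suggested that deterministic learning from a fixed training set might extend from functions approximable by few characters to functions with probabilistic communication protocols. We prove such an extension. Suppose that $f:\{0,1\}^n\to\{0,1\}$ has a bounded-error $k$-party number-on-the-forehead protocol of cost $c$ under *every* partition of its variables. We construct a training set, independent of $f$, and a deterministic algorithm that turns its labels into a circuit differing from $f$ on at most an $\epsilon$ fraction of the inputs. The size of the set and the running time are
$$\exp\big(c\,\log(1/\epsilon)\,(\log n)^{O(k)}\big).$$
This is quasipolynomial for fixed $k$, polylogarithmic $c$ and inverse polynomial $\epsilon$. The result extends to given product distributions on finite Abelian groups with small cyclic factors. If a fraction $\beta$ of the training labels is corrupted, the error is at most $4\beta+\epsilon$.

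Even the existence of the training set cannot be obtained by random choice: the class has exponential VC dimension, and a random set of $2^{n/8}$ points almost never works. Our set also gives a pseudorandom generator for the class. For threshold functions of degree $d$ polynomials on the cube, its seed length is $(\log n)^{O(d)}\log(1/\epsilon)$.

*Keywords:* deterministic learning, uniform training sets, communication complexity, pseudorandom generators, VC dimension

## 1. Introduction

In the *Always Approximately Correct* (AAC) model of Sitharam and Straney [23], a learner asks membership queries, uses no random bits, and must return an accurate hypothesis for every target in its class. They gave such learners for functions on a finite Abelian group that are close, in the sup norm, to the span of a known and suitably structured set of characters.

They also observed that a probabilistic protocol gives a sup norm approximation, with combinatorial rectangles in place of characters. Their last open problem asks whether learning results of this kind can be brought to bear on protocols. In this paper we show that cheap protocols under every partition imply deterministic learnability. This holds for two players, and also in the much stronger multiparty model.

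### 1.1. Background

In the $k$-party *number-on-the-forehead* model the variables are divided into $k$ parts, and player $a$ sees every part except the $a$-th. Many functions are easy however the division is made. Each monomial of a polynomial of degree $d$ is visible to one of any $d+1$ players. Hence thresholds of low degree polynomials are easy, as are their zero sets modulo any integer, and Boolean combinations of a few such functions. These functions need not have any large Fourier coefficient. The lower bound method of Babai, Nisan and Szegedy [2] treats all of them at once, and we seek a learning algorithm of similar generality.

Several special cases have been studied. Kushilevitz and Mansour [16] learn functions whose Fourier expansion has small $L_1$ norm. Functions of small rank across every prefix cut are learnable with membership and equivalence queries [4]. There are randomized query algorithms for functions of a few halfspaces [7] and for low weight thresholds of quadratic phases [1]. The closest work using multiparty protocols is that of Karchmer [15], whose learners are randomized and take time of the form $2^{n-s(n)}$. Kabanets et al. [14] give algorithms, generators and lower bounds for formulas with low communication gates at the leaves.

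For $k\ge3$ we know of no published learner for the entire class that runs in time $2^{n^{o(1)}}$, even with randomness. We also know of no earlier proof that a small training set exists.

### 1.2. Model and Relevant Issues

A training set is *uniform* if the same set serves every target in the class. Three issues arise for classes defined by protocols.

- The class is too large for a union bound, so the existence of a uniform training set needs a structural reason.
- The protocols for different partitions may be unrelated. There is no single expansion of the target whose coefficients could be estimated.
- The hypothesis must be found and evaluated efficiently, although the players have unlimited computing power.

Both quantifiers in our assumption matter. A protocol for just one balanced partition allows an arbitrary function of half the variables. Protocols that are correct only on most inputs allow the target to be changed at all the queried points.

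### 1.3. Scope, Results and Significance

We prove four sets of results.

**(1)** The first is a reconstruction theorem (Theorem 1). We construct a multiset $S$ and a deterministic procedure that extends any bounded table $g$ on $S$ to a function $h$ on the whole domain. It guarantees
$$\|h-t\|_2\le\|g-t\|_{L^2(S)}+\epsilon$$
simultaneously for all bounded $t$ that have, under every partition, a close approximation by a low weight combination of cylinder products. Cylinder products are the multiparty analogues of rectangles.

**(2)** The second is the AAC learnability of functions with bounded-error protocols under every partition, with a uniform training set and in the presence of wrong labels (Theorem 2). In particular, for fixed $k$ and polylogarithmic cost, every such function on the cube is approximated by a circuit of quasipolynomial size. Corollary 1 lists applications to polynomial threshold functions and polynomial phases.

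**(3)** The third shows that random training sets fail, and that learning under arbitrary distributions takes exponentially many queries (Theorem 3). We also note that exponential dependence on the cost is necessary.

**(4)** The fourth shows that $S$ is pseudorandom for the class (Theorem 4). For two players a generator follows from Impagliazzo, Nisan and Wigderson [13]. For degree $d$ threshold functions on the cube we obtain seed length $(\log n)^{O(d)}\log(1/\epsilon)$. This may be compared with $\log n/\epsilon^{O(d)}$ [18] and $2^{O(\sqrt{d\log n})}+\mathrm{polylog}(1/\epsilon)$ [22]. For $d=1$ a much shorter seed is known [6].

The training set is built as follows. We arrange the variables in a plane and attach a random vector to each line in $k$ directions. Each variable is the generalized inner product of the vectors on its $k$ lines. This step is a Nisan–Wigderson construction [20] based on multiparty hardness, in the tradition of [2] and [17]. The vectors for one direction can themselves be generated in the same way, because a partition of parallel lines induces a partition of the variables. The recursion has depth $\log\log n$.

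The learner makes this hybrid argument algorithmic. It carries a table of predictions from one hybrid to the next by projecting onto a convex set. Each projection is a hypergraph relative of deterministic matrix and tensor completion [12], [11]. Predictions serve as labels for the next step and the losses add, as in Gheorghiu's randomized Cartesian grid method [5]. Our steps can also be taken backwards, which keeps the table small through all $n$ variables.

Our running times are not polynomial, and for several of the special cases in Section 1.1 the known algorithms are faster. Our bounds are also of no use on groups with very large cyclic factors.

### 1.4. Organization

Section 2 defines the classes and collects background results. Section 3 constructs the training set. Sections 4 and 5 prove the first two sets of results, and Section 6 proves the other two. Section 7 lists open problems.

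## 2. Preliminaries

Logarithms are to base 2. Throughout, $k\ge2$, $n\ge4$ and $0<\epsilon\le1/2$, and constants in $O(\cdot)$ are absolute. Expectations are uniform unless indicated. For a distribution or a multiset $\mu$ we write $\|u\|_\mu=(\mathbb E_\mu|u|^2)^{1/2}$. Numerical inputs are rational, and factors polynomial in their length are omitted from running times.

### 2.1. Cylinder products and the box norm

Let $Z=Z_1\times\cdots\times Z_k$ be a product of finite sets.

**Definition 1** *A cylinder product on $Z$ is a function $\varphi_1\cdots\varphi_k$, where $\varphi_a:Z\to\mathbb C$ satisfies $|\varphi_a|\le1$ and does not depend on the $a$-th argument. A function has weight at most $M$ if it is a linear combination of cylinder products whose coefficients have absolute sum at most $M$.*

Weight is subadditive and submultiplicative, and taking the real part does not increase it. The *box norm* of $u:Z\to\mathbb C$ is given by
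$$\|u\|_\square^{2^k}=\mathbb E_{z^0,z^1\in Z}\prod_{\omega\in\{0,1\}^k}\mathcal C^{|\omega|}u(z_1^{\omega_1},\dots,z_k^{\omega_k}),$$
where $\mathcal C$ is complex conjugation. The following facts are standard; see [2] and [10, Appendix B].

**Proposition 1** *The box norm is a norm, and $|\mathbb E\,u\varphi|\le\|u\|_\square$ for every cylinder product $\varphi$.*

The indicator of a point is a cylinder product, so
$$\|u\|_\infty/|Z|\le\|u\|_\square\le\|u\|_\infty.\tag{1}$$
For real $F$ define the dual norm $\|F\|_*=\max\{\mathbb E\,Fu: u\text{ real},\ \|u\|_\square\le1\}$. By Proposition 1, a real function of weight at most $M$ has dual norm at most $M$.

We use the dual norm because it can be computed efficiently. The next lemma shows that it also controls squares of bounded functions. Estimates of this type are familiar from transference arguments [8].

**Lemma 1** *Let $\Delta,H:Z\to\mathbb R$ satisfy $\|\Delta H\|_\infty\le A$ and $\|H\|_*\le A$. Then*
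$$|\mathbb E\,\Delta H^2|\le A^2\,\|\Delta\|_\square^{1/2^k}.$$

**Proof.** Fix $z^1$ in the definition of $\|\Delta H\|_\square$. Each factor with $\omega\ne0$ ignores some argument of $z^0$. So the product of these factors is $A^{2^k-1}$ times a cylinder product with real factors. Hence
$$\|\Delta H\|_\square^{2^k}\le A^{2^k-1}\max_\varphi|\mathbb E\,\Delta H\varphi|,$$
where $\varphi$ ranges over such products. By convexity in each factor, the maximum is attained when all factors take values $\pm1$. In that case $\|\Delta\varphi\|_\square=\|\Delta\|_\square$, since the values of $\varphi_a$ occur in equal pairs in the defining product. Thus the maximum is at most $\|H\|_*\|\Delta\|_\square$, and $\|\Delta H\|_\square\le A\|\Delta\|_\square^{1/2^k}$. Finally, $|\mathbb E\,\Delta H^2|\le\|H\|_*\|\Delta H\|_\square$. □

### 2.2. The Classes, the Model, and Background Results

Let $G=\mathbb Z_{m_1}\oplus\cdots\oplus\mathbb Z_{m_n}$, with $2\le m_s\le m$. Let $P=P_1\times\cdots\times P_n$ be a product distribution on $G$ that is given to the learner. The main example is the uniform distribution on the cube $\mathbb Z_2^n$.

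A *partition* is an ordered division of the $n$ coordinates into $k$ possibly empty parts. It presents $G$ as a product of $k$ sets.

**Definition 2** *For $M\ge1$ and $\delta\ge0$:*

- *$D_\delta^{G,k,M}$ is the class of functions $t:G\to[-1,1]$ such that, for every partition, some function $\tilde t$ of weight at most $M$ for that partition satisfies $\|t-\tilde t\|_\infty\le\delta$.*
- *$C^{G,k,M}$ is the class of $\{0,1\}$-valued functions in $D_{1/3}^{G,k,M}$.*

The approximation $\tilde t$ may depend on the partition in any way. Both classes are preserved when constants are substituted for some coordinates.

In a protocol of cost $c\ge1$ the players share random bits and write at most $c$ bits on a blackboard. The blackboard and the random bits determine the answer. The protocol has *bounded error* if on every input it errs with probability at most $1/3$.

**Lemma 2** *(i) If $f:G\to\{0,1\}$ has a bounded-error $k$-party protocol of cost $c$ under every partition, then $f\in C^{G,k,2^c}$.*

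*(ii) If $0<\delta<1$ and $r=\lceil50\ln(1/\delta)\rceil$, then $C^{G,k,M}\subseteq D_\delta^{G,k,(3M)^r}$.*

**Proof.** (i) For fixed random bits, the indicator of each transcript is a cylinder product. So the acceptance probability has weight at most $2^c$.

(ii) Fix a partition, and a real $\tilde f$ of weight at most $M$ within $1/3$ of $f$. The function $u=(3\tilde f+1)/5$ lies in $[0,2/5]$ where $f=0$, and in $[3/5,1]$ where $f=1$. By Hoeffding's inequality,
$$\sum_{j>r/2}\binom rj u^j(1-u)^{r-j}$$
is within $e^{-r/50}\le\delta$ of $f$. The weights of $u$ and $1-u$ sum to at most $1+6M/5\le3M$. Hence the displayed function has weight at most $(3M)^r$. □

**Definition 3** *A class of Boolean functions is AAC learnable to error $\epsilon$ under $P$, with uniform training set $S$, if a deterministic algorithm constructs $S$, queries the target $f$ only on $S$, and outputs a circuit $h$ with $\Pr_P[h\ne f]\le\epsilon$, for every $f$ in the class.*

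This is the strong learning version of the model in [23]. We allow $S$ to be a multiset, and count fractions of $S$ with multiplicity.

We need one algorithmic result.

**Proposition 2** ([9, Theorem 4.3.13]) *Let a convex body $K$ be given by an inscribed ball, a circumscribed ball and a weak membership oracle. Let a convex function be given by an evaluation oracle. Given $\eta>0$, a deterministic oracle-polynomial time algorithm finds a point within distance $\eta$ of $K$ whose value exceeds by at most $\eta$ the value at every point lying at depth at least $\eta$ in $K$.*

## 3. A Training Set for the Class $D_\delta^{G,k,M}$

Given $G,P,k,M$ and $\epsilon$, put
$$L=4^{k+2},\qquad \ell=\lceil\log\log n\rceil,\qquad R=(kL)^\ell,\qquad \delta=\frac{\epsilon}{16nR}.\tag{2}$$
Note that $\delta$ does not depend on $M$. Let $p$ be the least prime with $p\ge k$, and $q$ the least prime with $q\ge mM/\delta$. Then $q\ge\max\{M,\,2/\delta,\,k^2\}$.

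Since $\log(kL)\le5k$, we have $R\le(\log n)^{10k}$. Bertrand's postulate now gives
$$q^{(p+1)R}\le(mM/\epsilon)^{(\log n)^{O(k)}}.\tag{3}$$

For each coordinate $s$ choose a map $\psi_s:\mathbb F_q\to\mathbb Z_{m_s}$ under which every $x$ has at least $\lfloor(q-m)P_s(x)\rfloor+1$ preimages. This is possible because these numbers sum to at most $q$. Let $\rho_s$ be the image of the uniform distribution under $\psi_s$, and let $\rho=\rho_1\times\cdots\times\rho_n$. Then $\rho_s\ge(1-m/q)P_s\ge(1-\delta)P_s$, so pointwise
$$\rho\ge(1-n\delta)P.\tag{4}$$

The *generalized inner product* of $y_1,\dots,y_k\in\mathbb F_q^L$ is
$$\gamma(y_1,\dots,y_k)=\sum_{l=1}^L\prod_{a=1}^k y_{a,l}.$$

For $0\le j\le\ell$ let $I_j=\mathbb F_p^{2^j}$. For $j\ge1$ write $I_j=I_{j-1}\times I_{j-1}$, and define
$$\lambda_a:I_j\to I_{j-1},\qquad\lambda_a(b,b')=b+ab'\qquad(1\le a\le k).$$
The numbers $1,\dots,k$ are distinct modulo $p$. Therefore
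$$\text{if }i\ne i',\text{ then }\lambda_a(i)=\lambda_a(i')\text{ for at most one }a.\tag{5}$$

**Definition 4** *An array of height $j$, where $0\le j\le\ell$, is a word $\alpha$ of length $\ell-j$ whose letters are pairs $(a,l)$ with $1\le a\le k$ and $1\le l\le L$. It has a register $(\alpha,i)$, holding an element of $\mathbb F_q$, for each $i\in I_j$. Registers in arrays of height $0$ are called seed registers.*

*The inputs of any other register $(\alpha,i)$ are the $kL$ registers $(\alpha(a,l),\lambda_a(i))$. If their values are $y_{a,l}$, the computed value of $(\alpha,i)$ is $\gamma(y_1,\dots,y_k)$.*

Thus the arrays form a tree whose root is the empty word. There are $pR$ seed registers. Since $|I_\ell|\ge n$, we may fix $n$ distinct registers $o_1,\dots,o_n$ of the root array, which we call the *outputs*.

Starting at $o_s$ and repeatedly passing to inputs, one reaches exactly one register in each array. We call this set of registers the *cone* of $o_s$.

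**Definition 5** *A configuration is a set $J$ of non-seed registers. A register is free in $J$ if it is a seed register or belongs to $J$. Let $\Omega_J$ be the set of assignments of values to the free registers. Given an assignment, all other registers take their computed values, and we define*
$$W_J:\Omega_J\to G,\qquad W_J=\big(\psi_s(\text{value of }o_s)\big)_{s=1}^n.$$
*The training set is the multiset $S=\{W_\emptyset(\sigma):\sigma\in\Omega_\emptyset\}$, of size $q^{pR}$.*

Suppose that $v$ is a non-seed register outside $J$, and that all inputs of $v$ are free in $J$. Passing from $J$ to $J\cup\{v\}$, or back, is called a *move*.

**Lemma 3** *For each $s$ there is an explicit sequence of at most $2R$ moves from $\emptyset$ to $\{o_s\}$ in which every configuration has size at most $R$.*

**Proof.** The cone of $o_s$ has $\sum_{j<\ell}(kL)^j\le R$ non-seed registers. Add them in order of increasing height. Then remove all of them except $o_s$, in the reverse order. Whenever a register is added or removed, its inputs are free. □

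We now describe a move locally. Consider a move between $J$ and $J\cup\{v\}$. Fix the values of all registers that are free in $J$, except the inputs $y=(y_1,\dots,y_k)$ of $v$. Write $z$ for the value of $v$. The points of $\Omega_{J\cup\{v\}}$ that agree with the fixed values form a *fiber*, which we identify with
$$Z=Z_1\times\cdots\times Z_k,\qquad Z_a=\mathbb F_q^L\ \ (a<k),\qquad Z_k=\mathbb F_q^L\times\mathbb F_q.\tag{6}$$
The last argument is $(y_k,z)$. The corresponding points of $\Omega_J$ are identified with
$$\Gamma=\{(y,z)\in Z:z=\gamma(y)\}.$$
The maps $W_J$ and $W_{J\cup\{v\}}$ agree on $\Gamma$.

**Lemma 4** *If $t\in D_\delta^{G,k,M}$, then on every fiber $t\circ W_{J\cup\{v\}}$ is within $\delta$, in the sup norm, of a function of weight at most $M$ for the product (6).*

**Proof.** Let $v=(\alpha,i)$. We claim that on a fiber each output depends on at most one of $y_1,\dots,y_k,z$.

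Let $(\alpha,i')$ be the register of array $\alpha$ in the cone of $o_s$. Since the arrays form a tree, $o_s$ can depend on $(y,z)$ only through this register. There are three cases.

- If $i'=i$, its value is $z$.
- If $i'\ne i$ and it is free, its value is fixed.
- Otherwise it is computed from its inputs. Those that are not inputs of $v$ are constant on the fiber, because they are either fixed or computed from fixed registers of smaller height. By (5), those that are inputs of $v$ all belong to a single $y_a$.

This proves the claim. Put coordinate $s$ in part $a<k$ if $o_s$ depends on $y_a$, and in part $k$ otherwise. The coordinates in part $a$ are then functions of the $a$-th argument of $Z$ alone. So a cylinder product on $G$ for this partition, composed with $W_{J\cup\{v\}}$, is a cylinder product on $Z$. Now apply Definition 2 to this partition. □

## 4. Learning the Class $D_\delta^{G,k,M}$

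Let $Z$ and $\Gamma$ be as above, and put $\Delta=q1_\Gamma-1$. For every function $u$ on $Z$,
$$\mathbb E_\Gamma u-\mathbb E_Zu=\mathbb E_Z\,\Delta u.$$
The next lemma is the estimate of [2], over $\mathbb F_q$.

**Lemma 5** $\|\Delta\|_\square\le q^{-4\cdot2^k}$.

**Proof.** We have $\Delta=\sum_\chi\chi(\gamma(y)-z)$, where $\chi$ ranges over the nontrivial additive characters of $\mathbb F_q$. In the product defining the box norm of one summand, the terms in $z$ cancel because $k\ge2$. Since $\gamma$ is linear in each $y_a$,
$$\|\chi(\gamma(y)-z)\|_\square^{2^k}=\mathbb E\,\chi\big(\gamma(y^0-y^1)\big)=\Big(\Pr_{b_1,\dots,b_{k-1}\in\mathbb F_q}[b_1\cdots b_{k-1}=0]\Big)^L.$$
This is at most $(k/q)^L\le q^{-L/2}$. By the triangle inequality, $\|\Delta\|_\square\le q^{1-L/2^{k+1}}=q^{1-8\cdot2^k}$. □

We can now carry predictions across a move in either direction. The old error must enter with coefficient exactly 1, since many moves will be made.

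**Lemma 6** *Let $(\mu,\mu')$ be either $(\Gamma,Z)$ or $(Z,\Gamma)$. A deterministic algorithm, running in time polynomial in $|Z|$, converts any table $g:\mu\to[-1,1]$ into a table $g':\mu'\to[-1,1]$ with $O(\log q)$ bits per entry, such that*
$$\|g'-t\|_{\mu'}\le\|g-t\|_\mu+7\delta$$
*for every $t:Z\to[-1,1]$ that is within $\delta$, in the sup norm, of a function of weight at most $M$.*

**Proof.** Consider the convex body
$$K=\{F:Z\to\mathbb R\ :\ \|F\|_\infty\le1,\ \|F\|_*\le M\}.$$
The algorithm approximately minimizes $\|F-g\|_\mu^2$ over $K$.

We first check the running time. The quantity $\|u\|_\square^{2^k}$ is an average of $|Z|^2$ explicit products, and (1) supplies inscribed and circumscribed balls for the unit ball of the box norm. Proposition 2 therefore computes $\|F\|_*$ to any prescribed accuracy in polynomial time. This gives a weak membership oracle for $K$. By (1), $K$ lies between the sup norm balls of radii $1/|Z|$ and $1$, so Proposition 2 applies to $K$ as well.

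Run it with $\eta$ a sufficiently small fixed power of $\delta/|Z|$, round the result, and truncate it to $[-1,1]$. We obtain a table $g'$ within $\delta$, in the sup norm, of some $F\in K$ with
$$\|F-g\|_\mu^2\le\|F_0-g\|_\mu^2+\delta^2,$$
where $F_0\in K$ is an exact minimizer.

We next bound the error. Convexity of $K$ gives
$$\|F'-F_0\|_\mu^2+\|F_0-g\|_\mu^2\le\|F'-g\|_\mu^2\qquad(F'\in K).\tag{7}$$
Let $\tilde t$ be a real approximation to $t$ as in the statement, and put $t'=\tilde t/(1+\delta)$. Then $t'\in K$ and $\|t-t'\|_\infty\le2\delta$. Taking $F'=F$ in (7) gives $\|F-F_0\|_\mu\le\delta$. Taking $F'=t'$ gives $\|t'-F_0\|_\mu\le\|t'-g\|_\mu$. So $H=F-t'$ satisfies
$$\|H\|_\mu\le\|g-t\|_\mu+3\delta.$$

We have $\|\Delta H\|_\infty\le2q$ and $\|H\|_*\le2M\le2q$. By Lemmas 1 and 5,
$$\big|\,\|H\|_\Gamma^2-\|H\|_Z^2\,\big|\le4q^2\cdot q^{-4}\le\delta^2.$$
Thus $\|H\|_{\mu'}\le\|H\|_\mu+\delta$. Finally, $\|g'-t\|_{\mu'}\le\|H\|_{\mu'}+3\delta$. Combining these bounds proves the lemma. □

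**Theorem 1** *Given $G,P,k,M$ and $\epsilon$, let $\delta$ be as in (2) and $S$ as in Definition 5. A deterministic algorithm constructs $S$ and converts any table $g:S\to[-1,1]$ into a circuit for a function $h:G\to[-1,1]$ such that*
$$\|h-t\|_P\le\|g-t\|_S+\epsilon\qquad\text{for all }t\in D_\delta^{G,k,M}.$$
*The size of $S$, the running time and the size of the circuit are at most $(mM/\epsilon)^{(\log n)^{O(k)}}$.*

**Proof.** We describe how $h(x)$ is computed for $x\in G$. Regard $g$ as a table $g_0$ on $\Omega_\emptyset$. For $s=1,\dots,n$ perform two steps.

1. Follow the moves of Lemma 3 from $\emptyset$ to $\{o_s\}$, applying Lemma 6 on every fiber of each move. This turns $g_{s-1}$ into a table $g_s^+$ on $\Omega_{\{o_s\}}=\Omega_\emptyset\times\mathbb F_q$.
2. Let $g_s(\sigma)$ be the average of $g_s^+(\sigma,w)$ over $w\in\psi_s^{-1}(x_s)$.

Return $h(x)=\mathbb E_\sigma\,g_n(\sigma)$.

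There are at most $2nR$ moves, and every table has at most $q^{(p+1)R}$ entries. By (3), the procedure runs in the stated time. Writing it as a circuit, with $g$ hard-wired, has polynomial overhead.

For correctness, fix $t\in D_\delta^{G,k,M}$. Define
$$t_s(u)=t(x_1,\dots,x_s,u_{s+1},\dots,u_n),\qquad E_s=\|g_s-t_s\circ W_\emptyset\|_{\Omega_\emptyset}.$$
Each $t_s$ belongs to $D_\delta^{G,k,M}$. The number $E_s$ depends only on $x_1,\dots,x_s$, and $E_0=\|g-t\|_S$.

Apply Lemmas 4 and 6 to $t_{s-1}$. A move increases the $L^2$ error on each fiber by at most $7\delta$. The fibers have equal size, so by Minkowski's inequality the same holds for the error of the whole table. Hence
$$\|g_s^+-t_{s-1}\circ W_{\{o_s\}}\|_{\Omega_{\{o_s\}}}\le E_{s-1}+14R\delta.$$

The register $o_s$ is not an input of any register. Therefore
$$t_{s-1}\big(W_{\{o_s\}}(\sigma,w)\big)=t_s\big(W_\emptyset(\sigma)\big)\qquad\text{whenever }\psi_s(w)=x_s.\tag{8}$$
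The table $g_s^+$ does not depend on $x_s$. Choosing $x_s$ from $\rho_s$ and then $w$ uniformly from $\psi_s^{-1}(x_s)$ gives a uniform $w$. By (8) and Jensen's inequality,
$$\mathbb E_{x_s\sim\rho_s}E_s^2\le(E_{s-1}+14R\delta)^2.$$
Average over the earlier coordinates and use Minkowski's inequality again. This gives
$$(\mathbb E_\rho E_s^2)^{1/2}\le(\mathbb E_\rho E_{s-1}^2)^{1/2}+14R\delta.$$

The function $t_n$ is the constant $t(x)$, so $|h(x)-t(x)|\le E_n$. It follows that
$$\|h-t\|_\rho\le\|g-t\|_S+14nR\delta.$$
By (4) and $|h-t|\le2$,
$$\|h-t\|_P\le(1-n\delta)^{-1/2}\|h-t\|_\rho\le\|h-t\|_\rho+2n\delta.$$
The total loss is at most $16nR\delta=\epsilon$. □

## 5. The Class $C^{G,k,M}$

**Theorem 2** *The class $C^{G,k,M}$ is AAC learnable to error $\epsilon$ under any given product distribution $P$, with a uniform training set, in time*
$$\exp\Big(\big(\log m+\log(2M)\log(1/\epsilon)\big)(\log n)^{O(k)}\Big).$$
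*If the labels of an arbitrary fraction $\beta$ of the training set are flipped, the error is at most $4\beta+\epsilon$.*

*In particular, the functions on the cube with bounded-error $k$-party protocols of cost $c$ under every partition are learnable in this way in time $\exp\big(c\log(1/\epsilon)(\log n)^{O(k)}\big)$.*

**Proof.** Put $\epsilon'=\epsilon/12$, and let $\delta$ be given by (2) for $\epsilon'$. By Lemma 2(ii), the target $f$ lies in $D_\delta^{G,k,M'}$ with
$$\log M'=O\big(\log(2M)\log(nR/\epsilon)\big).$$
Apply Theorem 1 with $M'$ and $\epsilon'$, taking $g$ to be the table of labels. The time bound follows.

Since $\|g-f\|_S=\sqrt\beta$, we get $\|h-f\|_P\le\sqrt\beta+\epsilon'$. The hypothesis outputs 1 exactly when $h>1/2$. Wherever it errs, $|h-f|\ge1/2$. So its error is at most $4(\sqrt\beta+\epsilon')^2\le4\beta+\epsilon$.

The last assertion follows from Lemma 2(i). □

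We give some applications. A *gate of degree $d$* on the cube is the indicator of one of two kinds of condition: $Q(x)\ge0$ for a real polynomial $Q$, or $Q(x)\equiv0\pmod r$ for an integer polynomial $Q$ and an integer $r\ge2$. In both cases $\deg Q\le d$, and the coefficients are unrestricted.

A *phase of degree $d$* on $G$ is a function $e^{2\pi iQ}$, where all $(d+1)$-fold differences of $Q:G\to\mathbb R/\mathbb Z$ vanish.

**Corollary 1** *Let $d\ge1$. The following classes are AAC learnable to error $\epsilon$ under any given product distribution, with uniform training sets.*

*(i) Arbitrary Boolean functions of $s$ gates of degree $d$, in time $\exp\big((s+\log(1/\epsilon))(\log n)^{O(d)}\big)$.*

*(ii) De Morgan formulas with $s\le n^2$ leaves, each a gate of degree $d$, in time $\exp\big(\sqrt s\,\log(1/\epsilon)(\log n)^{O(d)}\big)$.*

*(iii) Boolean functions on $G$ within $1/3$, in the sup norm, of a combination of unknown phases of degree $d$ with absolute coefficient sum at most $M$, in the time of Theorem 2 with $k=d+1$.*

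**Proof.** Take $k=d+1$ and fix a partition. Every monomial of degree at most $d$ misses some part. Hence $e^{i\theta Q}$ is a cylinder product for every real $\theta$ and every real polynomial $Q$ of degree at most $d$. A modular gate is an average of such functions, so it has weight at most 1.

A threshold gate is a linear threshold function of $N\le(n+1)^d$ monomials. By [19], we may assume that $Q$ has integer coefficients and $|Q|\le V=2^{O(N\log N)}$ on the cube. The Fourier coefficients of the indicator of an interval in $\mathbb Z_{2V+1}$ have absolute sum $O(\log V)$. Thus every gate has weight at most $M_0=n^{O(d)}$.

(i) Expand the function as a sum of products of gates and their complements. Its weight is at most $(2M_0+1)^s$, with no approximation error. Apply Theorem 1 and round as in Theorem 2.

(ii) A formula with $s$ leaves is approximated within $1/3$ by a polynomial of degree $O(\sqrt s)$ in its leaves [21], [3]. Written in $\pm1$ variables, this polynomial has $(s+1)^{O(\sqrt s)}$ coefficients, each at most $4/3$ in absolute value. So Theorem 2 applies with $\log M=O(d\sqrt s\log n)$.

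(iii) Write $x=x^{(1)}+\cdots+x^{(k)}$, where $x^{(a)}$ is supported on part $a$. The $k$-fold difference of $Q$ at $0$ in these directions vanishes. This expresses $Q(x)$ as a signed sum of terms that each ignore a part. Every phase of degree $d$ is therefore a cylinder product, and Theorem 2 applies. □

**Remark.** With $d=1$, part (iii) covers the sup norm approximation classes of [23], for approximation error at most $1/3$ and an arbitrary unknown set of $N$ characters. By Parseval's identity one may take $M=2\sqrt N$.

## 6. Related Topics

### 6.1. The VC-Dimension

Let $\mathcal F_{k,c}$ be the class of functions on the cube with bounded-error $k$-party protocols of cost $c$ under every partition.

For $c\le n$ this class contains every function of the first $c$ variables. A deterministic learner with error $1/4$ under the uniform distribution therefore needs at least $2^{c-1}$ queries. So the exponential dependence on $c$ in Theorem 2 is necessary.

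The next result shows that the training set must have structure, and that some restriction on the distribution is needed.

**Theorem 3** *Let $X$ be a list of $\lfloor2^{n/8}\rfloor$ independent uniform points of the cube. With probability at least $1-2^{-3n/8}$, the indicator of every subset of $X$ belongs to $\mathcal F_{k,5}$. Consequently:*

*(i) With this probability, $X$ is not a uniform training set for $\mathcal F_{k,5}$ under the uniform distribution, for any error below $1/4$.*

*(ii) The VC dimension of $\mathcal F_{k,5}$ is $2^{\Omega(n)}$.*

*(iii) Under some distribution, every deterministic learner for $\mathcal F_{k,5}$ with error $1/4$ makes $2^{\Omega(n)}$ queries.*

**Proof.** The probability that some five entries of $X$ agree on some set of at least $n/2$ coordinates is at most
$$2^{5n/8}\cdot2^n\cdot2^{-2n}=2^{-3n/8}.$$
Suppose that this does not happen. Fix a subset $X'$ of $X$ and a partition.

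Some player sees at least $n/2$ coordinates, and so has at most four candidates in $X'$ for the input. Another player writes four shared random parities of the part that the first player cannot see. The first player then announces whether some candidate matches them. This protocol has cost 5 and error at most $4/16$.

The class is closed under negation. The functions $0$ and $1-1_X$ agree on $X$ and differ on more than half of the cube, which proves (i).

The list has at least $\lfloor2^{n/8}\rfloor/4$ distinct points, and they are shattered. This proves (ii).

For (iii), take the uniform distribution on these points. If a learner queries fewer than half of them, then two subsets of $X$ consistent with its answers differ on more than half of them. □

### 6.2. Pseudorandom generators

**Theorem 4** *With $\delta$ and $S$ as in Theorem 1, every $t\in D_\delta^{G,k,M}$ satisfies*
$$|\mathbb E_S\,t-\mathbb E_P\,t|\le\epsilon.$$
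*For the uniform distribution on the cube, this gives generators with error $\epsilon$ and seed length*

*(i) $c\log(1/\epsilon)(\log n)^{O(k)}$ for $\mathcal F_{k,c}$;*

*(ii) $(s+\log(1/\epsilon))(\log n)^{O(d)}$ for Boolean functions of $s$ gates of degree $d$.*

*They are computable in time polynomial in $n$ and the seed length.*

**Proof.** Use the functions $t_s$ from the proof of Theorem 1. By Lemma 4, Proposition 1 and Lemma 5, a move changes the mean of $t_{s-1}\circ W_J$ by at most $2\delta+M\|\Delta\|_\square\le3\delta$. Lemma 3 and (8) then give
$$\big|\mathbb E_S\,t_{s-1}-\mathbb E_{x_s\sim\rho_s}\mathbb E_S\,t_s\big|\le6R\delta.$$
Averaging and summing over $s$ yields $|\mathbb E_St-\mathbb E_\rho t|\le6nR\delta$. By (4), $|\mathbb E_\rho t-\mathbb E_Pt|\le2n\delta$. This proves the first assertion.

For the generators, use accuracy $\epsilon/2$ and the weights from Theorem 2 and Corollary 1. Obtain each of the $pR$ seed registers by reducing a random integer of $\lceil\log(2qpR/\epsilon)\rceil$ bits modulo $q$. This changes the distribution of the seed by at most $\epsilon/2$ in total variation. Choose the fibers of each $\psi_s$ to be intervals. Each output bit is then found by evaluating one cone, which takes at most $R$ generalized inner products. □

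## 7. Open Problems

(1) For fixed $k$ and $\epsilon$, is $\mathcal F_{k,c}$ AAC learnable in time polynomial in $n$ and $2^c$? Does it at least have a uniform training set of that size?

(2) For polylogarithmic cost and constant error, Theorem 2 is nontrivial for up to a small constant times $\log n/\log\log n$ players. Replacing $(\log n)^{O(k)}$ by $2^{O(k)}\mathrm{polylog}\,n$ would extend this to a constant times $\log n$, the range of the lower bounds in [2].

(3) Our proof uses bounded error through Lemma 2(ii). Is there an analogue of Theorem 2 for protocols whose advantage over guessing is only $2^{-c}$? It would cover majorities of polynomially many parities.

(4) Which distributions, other than product distributions, admit small uniform training sets for $\mathcal F_{k,c}$? Theorem 3 shows that not all of them do.

## References

1. Arunachalam, S., Dutt, A., Grewal, S., Gupte, A.: "Marton's Conjecture in Polynomial Time," arXiv:2609.20771, 2026.
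2. Babai, L., Nisan, N., Szegedy, M.: "Multiparty Protocols, Pseudorandom Generators for Logspace, and Time-Space Trade-offs," *Journal of Computer and System Sciences*, 45, 1992.
3. Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: "Quantum Lower Bounds by Polynomials," *Journal of the ACM*, 48, 2001.
4. Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., Varricchio, S.: "Learning Functions Represented as Multiplicity Automata," *Journal of the ACM*, 47, 2000.
5. Gheorghiu, A.: "Efficient Agnostic Learning of DNFs with Queries," arXiv:2612.45248.
6. Gopalan, P., Kane, D., Meka, R.: "Pseudorandomness via the Discrete Fourier Transform," *Proceedings of FOCS*, 2015.
7. Gopalan, P., Klivans, A., Meka, R.: "Learning Functions of Halfspaces Using Prefix Covers," *Proceedings of COLT*, 2012.
8. Gowers, W. T.: "Decompositions, Approximate Structure, Transference, and the Hahn–Banach Theorem," *Bulletin of the London Mathematical Society*, 42, 2010.
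9. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
10. Green, B., Tao, T.: "Linear Equations in Primes," *Annals of Mathematics*, 171, 2010.
11. Harris, K. D., Zhu, Y.: "Deterministic Tensor Completion with Hypergraph Expanders," *SIAM Journal on Mathematics of Data Science*, 3, 2021.
12. Heiman, E., Schechtman, G., Shraibman, A.: "Deterministic Algorithms for Matrix Completion," *Random Structures and Algorithms*, 45, 2014.
13. Impagliazzo, R., Nisan, N., Wigderson, A.: "Pseudorandomness for Network Algorithms," *Proceedings of STOC*, 1994.
14. Kabanets, V., Koroth, S., Lu, Z., Myrisiotis, D., Oliveira, I. C.: "Algorithms and Lower Bounds for De Morgan Formulas of Low-Communication Leaf Gates," *Proceedings of CCC*, 2020.
15. Karchmer, A.: "Agnostic Membership Query Learning with Nontrivial Savings: New Results and Techniques," *Proceedings of ALT*, 2024.
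16. Kushilevitz, E., Mansour, Y.: "Learning Decision Trees Using the Fourier Spectrum," *SIAM Journal on Computing*, 22, 1993.
17. Luby, M., Veličković, B., Wigderson, A.: "Deterministic Approximate Counting of Depth-2 Circuits," *Proceedings of ISTCS*, 1993.
18. Meka, R., Zuckerman, D.: "Pseudorandom Generators for Polynomial Threshold Functions," *SIAM Journal on Computing*, 42, 2013.
19. Muroga, S.: *Threshold Logic and Its Applications*, Wiley, 1971.
20. Nisan, N., Wigderson, A.: "Hardness vs Randomness," *Journal of Computer and System Sciences*, 49, 1994.
21. Reichardt, B.: "Reflections for Quantum Query Algorithms," *Proceedings of SODA*, 2011.
22. Servedio, R., Tan, L.-Y.: "Luby–Veličković–Wigderson Revisited: Improved Correlation Bounds and Pseudorandom Generators for Depth-Two Circuits," *Proceedings of RANDOM*, 2018.
23. Sitharam, M., Straney, T.: "Derandomized Learning of Boolean Functions over Finite Abelian Groups," *International Journal of Foundations of Computer Science*, 12, 2001.
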